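\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\title{Convergence of the Controlled Swarm Gradient Algorithm:\\
Mean-Field Limit and Polynomial Cost at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Controlled simulated annealing and controlled swarm gradient dynamics follow any cooling schedule exactly, but they rely on a velocity field that is not available. In practice this field is replaced by the barycentric projection of an optimal transport plan between $N$ particles and a reweighted copy of themselves. We prove that the resulting algorithm converges for every smooth potential on the $d$-dimensional torus, with the normalization constant estimated along the way. First, its expected Wasserstein error is $O(\sqrt h+N^{-1/d})$ for $d\ge3$, with the usual modifications for $d\le2$. No condition links the time step $h$ to $N$, and the exponent $1/d$ is optimal. Second, a number of particles and of steps polynomial in the inverse temperature, the cooling speed and the inverse accuracy suffices to follow the annealing curve. The degree of the polynomial does not depend on the potential, although the exact field can be exponentially large. The proofs rest on two inequalities for the variance lost by barycentric projection, neither of which requires any regularity of transport maps.
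\end{abstract}

\section*{Introduction}

Simulated annealing looks for the global minimizers of a non-convex function $U$ by running a Langevin diffusion whose inverse temperature $\beta(t)$ increases with time. Energy barriers force $\beta(t)$ to grow at most logarithmically~\cite{HKS}, so reaching the inverse temperature $\beta$ takes a time exponential in $\beta$.

Molin, Ringh, Schauer and Sharma~\cite{MRSS} lifted this restriction by adding a control to the drift. Aubert~\cite{Aubert} extended their construction to the swarm gradient dynamics of~\cite{BMV,HM}, in which the noise depends on the density. The controlled process is
\begin{equation}\label{eq:sde}
dX_t=\big(v_t(X_t)-\nabla U(X_t)\big)dt+\sqrt{\tfrac{2}{\beta(t)}\big(1+\kappa\rho_t(X_t)^{m-1}\big)}\,dB_t ,
\end{equation}
where $m>1$, with $\kappa=0$ in~\cite{MRSS} and $\kappa=1$ in~\cite{Aubert}. Here $\rho_t$ is the equilibrium density at inverse temperature $\beta(t)$, and $v_t$ solves $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$. If $X_0\sim\rho_0$, then $X_t\sim\rho_t$ whatever the schedule.

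The field $v_t$ is not known, so both papers run a particle algorithm instead. Every $h$ units of time, the particles are reweighted, an optimal plan is computed from the unweighted to the weighted cloud, and each particle is sent towards the barycenter of its destinations. A convergence result for this estimator of the transport map is given in~\cite{MRSS}. To our knowledge there is no error bound for the iterated algorithm, and the experiments of~\cite{Aubert} show that it is sensitive to the choice of $h$. In particular, it was not known whether the control removes the exponential cost of annealing or only moves it into the number of particles.

\paragraph{Objective of the present work.}
We prove two results about the empirical measure $\mu_n$ of the algorithm at time $t_n=nh$, for both values of $\kappa$.

Theorem~\ref{thm:A} is a mean-field limit. For a sample initialized from $\rho_0$ and $d\ge3$, it reads
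\[
\max_n\ \E\,W_1(\mu_n,\rho_{t_n})\le C\big(\sqrt h+N^{-1/d}\big)\qquad\text{for all }h\text{ and }N.
\]
One may thus apply arbitrarily many biased projections to a given number of particles and keep the order of accuracy of an independent sample.

Theorem~\ref{thm:B} and Corollary~\ref{cor:cost} show that the exponential cost is removed. If $\Lambda$ bounds the inverse temperature, the cooling speed, the horizon and its inverse, then accuracy $\eta$ is reached with $C(\Lambda/\eta)^p$ particles and steps. The degree $p$ depends only on $d$ and $m$. Nothing is assumed about the number, depth or degeneracy of the wells.

\paragraph{The variance lost by the projection.}
Replacing the destinations of a particle by their barycenter removes some variance. This acts as a backward heat flow, and both theorems come from bounding it. The first bound (Lemma~\ref{lem:key}) is the product of $h$ and of the current error, up to $O(h^2)$, which is the form that parabolic smoothing can absorb. The second (Lemma~\ref{lem:split}) uses the last Gaussian increment to keep the particles away from the singularities of the transport potential. It does not involve the landscape. We never compare the computed velocities with $v_t$.

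\paragraph{Scope.}
We work on the torus, a compact setting as in~\cite{HKS,BMV}, whereas \cite{MRSS,Aubert} work on $\R^d$. The degree $p$ grows with $d$, and we claim no advantage over grid search. The two theorems are separate: we do not obtain a constant polynomial in $\Lambda$ when $h\to0$ at fixed $N$. Finally, the normalization rule printed in~\cite{Aubert} needs a correction, explained in Remark~\ref{rem:changes}.

\paragraph{Related Work}
A controlled particle system following the Gibbs curve was proposed for global optimization in~\cite{ZTM}. The barycentric step is the ensemble transform of Reich~\cite{Reich}, whose consistency as $N\to\infty$ was proved in~\cite{Reich,MTWB}. Building on~\cite{LN}, Corenflos, Thornton, Deligiannidis and Doucet~\cite{CTDD} obtained quantitative bounds for a fixed number of steps, assuming Lipschitz transport maps. Their one-step bound does not vanish as the weights become uniform, so it cannot be summed as $h\to0$. Propagation of chaos for transport-based ensemble filters is also studied in~\cite{JBHM}.

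With unbiased random resampling in place of the projection, one obtains annealed sequential Monte Carlo~\cite{DelMoral}. For that method, Han, Iyer and Slep\v{c}ev~\cite{HIS} proved polynomial complexity, with a dimension-free degree, for non-degenerate double wells on the torus. The bias studied here is absent from their setting.

Our use of the Hopf--Lax semigroup follows~\cite{BGL}, and its $C^{1,1}$ regularizing effect is due to Lasry and Lions~\cite{LL}. When a measure itself satisfies a Poincar\'e inequality, the cost of reweighting it is controlled by known transport--variance inequalities~\cite{Liu}. Lemma~\ref{lem:key} treats measures, such as atomic ones, that satisfy none. Lemma~\ref{lem:split} is close in spirit to the bounds of Carlier, Delalande and M\'erigot~\cite{CDM} on singular sets of convex functions. Testing a particle system against a backward Feynman--Kac equation is a standard device~\cite{DelMoral}.

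\paragraph{Organization of the paper}
Section~\ref{sec:background} collects classical tools. Section~\ref{sec:algo} defines the algorithm and analyzes one step. Section~\ref{sec:A} proves the mean-field limit, and Section~\ref{sec:B} proves the polynomial bound.

\section{Mathematical Background}\label{sec:background}

\paragraph{Notation}
Let $\T=\R^d/\mathbb Z^d$. We identify functions on $\T$ with periodic functions, and densities with measures. We write $\mu(f)=\int f\,d\mu$, and $w\mu$ for the measure with density $w$ with respect to $\mu$. The Wasserstein distances on $\T$ are $W_1$ and $W_2$, so that $W_1(\mu,\nu)=\sup_{\Lip f\le1}(\mu-\nu)(f)$. We set $\|f\|_{H^j}^2=\sum_{|\gamma|\le j}\|\partial^\gamma f\|_{L^2}^2$ and denote the dual space by $H^{-j}$. Throughout,
\[
\ell=\lfloor d/2\rfloor+5,\qquad
\varepsilon_N=\begin{cases}N^{-1/2},&d=1,\\ \sqrt{\ln(1+N)/N},&d=2,\\ N^{-1/d},&d\ge3.\end{cases}
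\]
Then $H^\ell\subset C^4$ and $H^{\ell-2}\subset C^2$. For $\sigma>0$ we put $f^\sigma(x)=\E f(x+\sigma\xi)$, where $\xi$ is a standard Gaussian vector.

\paragraph{Optimal transport}
The Hopf--Lax semigroup is $Q_t\phi(y)=\min_{x\in\R^d}\{\phi(x)+|x-y|^2/(2t)\}$. Kantorovich duality on the torus takes the following form.

\begin{proposition}[{\cite[Theorem 5.10]{Villani}}]\label{prop:dual}
Let $\mu,\nu$ be probability measures on $\T$. There is a periodic $\phi$ such that $\Lip\phi\le\sqrt d$, the function $\Phi=\phi+|\cdot|^2/2$ is convex, and
\[
\tfrac12W_2^2(\mu,\nu)=\nu(Q_1\phi)-\mu(\phi).
\]
If $(x,y)$ belongs to the support of an optimal coupling and $z\in\R^d$ is a shortest vector from $x$ to $y$, then $x+z\in\partial\Phi(x)$.
\end{proposition}

Indeed, the potential given by that theorem is a supremum of functions $c-\operatorname{dist}(\cdot,y)^2/2$. The last assertion says that $x$ attains the minimum defining $Q_1\phi(x+z)$.

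\paragraph{Empirical measures}
We use the smoothing argument of~\cite{BL}.

\begin{lemma}\label{lem:emp}
For probability measures on $\T$, we have $W_1(\mu,\nu)\le C_d\|\mu-\nu\|_{H^{-\ell}}^{1/\ell}$. If $\mu$ is the empirical measure of $N$ independent points, not necessarily with the same law, then $\E W_1(\mu,\E\mu)\le C_d\,\varepsilon_N$.
\end{lemma}

\begin{proof}
If $f$ is $1$-Lipschitz with zero mean, then $\|f-f^\sigma\|_\infty\le\sigma\sqrt d$ and $\|f^\sigma\|_{H^\ell}\le C_d\sigma^{1-\ell}$. Optimizing in $\sigma$ gives the first claim. Each Fourier coefficient of the empirical measure has variance at most $1/N$, so the Cauchy--Schwarz inequality gives
\[
\E\sup_f|(\mu-\E\mu)(f^\sigma)|^2\le\frac1N\sum_{j\in\mathbb Z^d\setminus\{0\}}\frac{e^{-4\pi^2\sigma^2|j|^2}}{4\pi^2|j|^2}.
\]
The second claim follows with $\sigma=N^{-1/d}$.
\end{proof}

\paragraph{Parabolic estimates}
Let $U$ be smooth and let $(s,x)\mapsto a_s(x)$ be positive and Lipschitz on $[0,T']\times\T$. Denote by $P_{s,t}f$ the solution at time $s\le t$ of $\partial_sf_s+a_s\Delta f_s-\nabla U\cdot\nabla f_s=0$ with $f_t=f$.

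\begin{lemma}\label{lem:parab}
There is a constant $C$ such that, for $0\le s<t\le T'$ and $j\in\{1,2\}$,
\begin{gather}
\|P_{s,t}f-f\|_\infty\le C(t-s)^{1/2}\Lip f,\qquad
\|\nabla^jP_{s,t}f\|_\infty\le C(t-s)^{(1-j)/2}\Lip f,\label{eq:P1}\\
\|\nabla P_{s,t}f\|_\infty\le C(t-s)^{-d/4}\|\nabla f\|_{L^2}.\label{eq:P2}
\end{gather}
\end{lemma}

\begin{proof}
By~\cite[Chapter IV, \S13]{LSU}, the fundamental solution on $\R^d$ satisfies $|\nabla_x^jp_{s,t}(x,y)|\le C(t-s)^{-j/2}\Gamma_x(y)$ for $j\le2$, where $\Gamma_x$ is the Gaussian density with mean $x$ and covariance $C(t-s)I_d$. Since $P_{s,t}1=1$, we may subtract a constant from $f$. Subtracting $f(x)$ gives~\eqref{eq:P1}. Subtracting $\Gamma_x(f)$ and using the Gaussian Poincar\'e inequality gives $|\nabla P_{s,t}f(x)|^2\le C\,\Gamma_x(|\nabla f|^2)$. The periodization of $\Gamma_x$ is at most $C(t-s)^{-d/2}$, which proves~\eqref{eq:P2}.
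\end{proof}

\section{From the Controlled Dynamics to the Particle Algorithm}\label{sec:algo}

Fix $m>1$, $\kappa\in\{0,1\}$ and $U\in C^\infty(\T)$. We normalize $\min U=0$; adding a constant to $U$ only shifts the parameter $\lambda$ below. The schedule $\beta:[0,T]\to[1,\infty)$ is non-decreasing and Lipschitz, and $\Lambda\ge2$ is any number with
\[
\max\{T,\ \beta(T),\ \Lip\beta\}\le\Lambda .
\]
\emph{We write $A\lesssim B$ if $A\le C\Lambda^pB$, where $p$ depends only on $d$ and $m$, and $C$ depends only on $d$, $m$ and an upper bound for $\|U\|_{C^{\ell+1}}$.}

\subsection{The annealing curve}

Let $\psi:\R\to(0,\infty)$ be the inverse of $r\mapsto\ln r+\kappa\frac m{m-1}(r^{m-1}-1)$. Thus $\psi(0)=1$, and $\psi=\exp$ if $\kappa=0$. With $y=\kappa\psi^{m-1}$ and $q=\psi'/\psi$, we have
\begin{equation}\label{eq:q}
q=\frac1{1+my},\qquad y(u)\le1+u_+,\qquad y'=\frac{m-1}m(1-q),\qquad q'=-(m-1)q^2(1-q).
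\end{equation}
For $(\beta,\lambda)$ in the convex set $\mathcal D=\{1\le\beta\le\Lambda,\ 0\le\lambda\le\beta\max U\}$, define
\[
r_{\beta,\lambda}=\psi(\lambda-\beta U),\qquad
q_{\beta,\lambda}=q(\lambda-\beta U),\qquad
a_{\beta,\lambda}=\frac{1+\kappa r_{\beta,\lambda}^{m-1}}\beta,
\]
and $L_{\beta,\lambda}=a_{\beta,\lambda}\Delta-\nabla U\cdot\nabla$. By~\eqref{eq:q},
\begin{equation}\label{eq:coef}
\Lambda^{-1}\le a_{\beta,\lambda}\le C,\qquad (C\Lambda)^{-1}\le q_{\beta,\lambda}\le1,
\end{equation}
and the derivatives of $a_{\beta,\lambda}(x)$ and $q_{\beta,\lambda}(x)$ in $(x,\beta,\lambda)$ of order at most $\ell+1$ are $\lesssim1$ in absolute value. Moreover $\nabla(a_{\beta,\lambda}r_{\beta,\lambda})=-r_{\beta,\lambda}\nabla U$. Hence, whether or not $r_{\beta,\lambda}$ has mass one,
\begin{equation}\label{eq:inv}
r_{\beta,\lambda}(L_{\beta,\lambda}f)=0\qquad\text{for all }f\in C^2(\T).
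\end{equation}

There is a unique $\bar\lambda(\beta)\in[0,\beta\max U]$ such that $\pi_\beta:=r_{\beta,\bar\lambda(\beta)}$ has mass one. The annealing curve is $\rho_t=\pi_{\beta(t)}$. It is the Gibbs curve if $\kappa=0$. If $\kappa=1$ it is the Lambert-function curve of~\cite{Aubert}, whose constant $C(t)$ equals $\bar\lambda(\beta(t))/\beta(t)$. As in~\cite[Lemma 4.2]{Aubert}, the implicit function theorem gives
\begin{equation}\label{eq:S}
\bar\lambda'(\beta)=\frac{\pi_\beta(q_{\beta,\bar\lambda}U)}{\pi_\beta(q_{\beta,\bar\lambda})}\in[0,\max U],\qquad
S_\beta:=\partial_\beta\ln\pi_\beta=q_{\beta,\bar\lambda}\,\big(\bar\lambda'(\beta)-U\big).
\end{equation}
In particular $\pi_\beta(S_\beta)=0$. Differentiating~\eqref{eq:S} and using~\eqref{eq:coef}, we obtain $|\bar\lambda''|+\|\partial_\beta S_\beta\|_\infty+\|S_\beta\|_{C^\ell}\lesssim1$.

\subsection{Discretization scheme}

Let $K,k\ge1$ be integers. Put $h=T/K$, $\tau=h/k$, $t_n=nh$, $\beta_n=\beta(t_n)$ and $b_n=\beta_{n+1}-\beta_n$. The state at time $t_n$ consists of the particles, with empirical measure $\mu_n=\frac1N\sum_i\delta_{X^i_{t_n}}$, and of an estimate $\lambda_n$ of $\bar\lambda(\beta_n)$. We write $r_n,q_n,a_n,L_n$ for the objects attached to $(\beta_n,\lambda_n)$. The $B^i$ are independent Brownian motions, independent of the initial state.

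\begin{algorithm}[H]
\caption{Controlled swarm gradient algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} positions $X^1_0,\dots,X^N_0$ and $\lambda_0\in[0,\beta_0\max U]$.
\For{$n=0,\dots,K-1$}
\State Choose $\lambda_{n+1}$ so that the weight $w_n=r_{n+1}/r_n$ satisfies $\mu_n(w_n)=1$.
\State Let $z_{ij}$ be a shortest vector from $X^i_{t_n}$ to $X^j_{t_n}$. Choose $G\ge0$ minimizing
\[\textstyle\sum_{i,j}G_{ij}|z_{ij}|^2\quad\text{subject to}\quad\sum_jG_{ij}=1,\quad\sum_iG_{ij}=w_n(X^j_{t_n}).\]
\State Set $D^i_n=\sum_jG_{ij}z_{ij}$ and $V^i_n=D^i_n/h$.
\State For $t=t_n,\ t_n+\tau,\dots,\ t_{n+1}-\tau$, set
\[X^i_{t+\tau}=X^i_t+\tau\big(V^i_n-\nabla U(X^i_t)\big)+\sqrt{2a_n(X^i_t)}\,(B^i_{t+\tau}-B^i_t).\]
\EndFor
\end{algorithmic}
\end{algorithm}

Ties may be broken by any measurable rule. The quantity $\mu_n(w_n)$ is continuous and strictly increasing in $\lambda_{n+1}$. It is at most $1$ when $\lambda_{n+1}=\lambda_n$, and at least $1$ when $\lambda_{n+1}=\lambda_n+b_n\max U$. Line 3 therefore has a unique solution,
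\[
\lambda_{n+1}=\lambda_n+b_n\theta_n,\qquad\theta_n\in[0,\max U],
\]
where we put $\theta_n=\bar\lambda'(\beta_n)$ if $b_n=0$. In particular $(\beta_n,\lambda_n)\in\mathcal D$ for all $n$. For $\kappa=0$, line 3 is the usual self-normalization of the weights $e^{-b_nU}$.

\begin{remark}\label{rem:changes}
This is Algorithm 1 of~\cite{Aubert} on the torus, with three changes. The noise has the factor $2$ of~\eqref{eq:sde}. The function $a_n$ is updated only at transport steps. Finally, the normalization in~\cite{Aubert} is obtained from $\mu_n(r_n)=1$. At the correct parameter the left side estimates $\int\rho_{t_n}^2$, which exceeds $1$ unless $U$ is constant. Line 3 repairs this by dividing by the sampling density. To first order in $h$, it agrees with the predictor $C+h\widehat C'$ that~\cite{Aubert} uses for the weights.
\end{remark}

We measure the error in two ways:
\[
e_n=W_1(\mu_n,\rho_{t_n})+|\lambda_n-\bar\lambda(\beta_n)|,\qquad
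e_n^*=\|\mu_n-\rho_{t_n}\|_{H^{-\ell}}+|\lambda_n-\bar\lambda(\beta_n)|.
\]
We always have $e^*_n\le Ce_n\le C'\Lambda$. The error bounds below are therefore trivial unless
\begin{equation}\label{eq:smallh}
\Lambda h\,(1+\max U)\le\tfrac12,
\end{equation}
and we assume~\eqref{eq:smallh} from now on.

\subsection{Analysis of one step}

\begin{lemma}\label{lem:weights}
We have $w_n\ge\frac12$, $\|w_n-1\|_{C^1}\lesssim h$, and
\begin{gather}
\|w_n-1-b_nq_n(\theta_n-U)\|_\infty\lesssim h^2,\label{eq:w1}\\
|\theta_n-\bar\lambda'(\beta_n)|+\|q_n(\theta_n-U)-S_{\beta_n}\|_\infty\lesssim h+e_n^*,\label{eq:w2}
\end{gather}
where $q_n(\theta_n-U)$ denotes a product of functions.
\end{lemma}

\begin{proof}
By the definition of $q$,
\[
\ln w_n=b_n(\theta_n-U)\int_0^1q\big(\lambda_n-\beta_nU+s\,b_n(\theta_n-U)\big)\,ds .
\]
Together with~\eqref{eq:q} and~\eqref{eq:smallh}, this gives the first two claims and bounds the left side of~\eqref{eq:w1} by $Cb_n^2$. Since $q'$ is bounded, we also have
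\begin{equation}\label{eq:w3}
\|q_n(\bar\lambda'(\beta_n)-U)-S_{\beta_n}\|_\infty\le Ce_n^*.
\end{equation}
This proves~\eqref{eq:w2} if $b_n=0$. If $b_n>0$, the identity $\mu_n(w_n)=1$ yields $|\mu_n(q_n(\theta_n-U))|\le Cb_n$. On the other hand, \eqref{eq:w3} and $\rho_{t_n}(S_{\beta_n})=0$ give $|\mu_n(q_n(\bar\lambda'(\beta_n)-U))|\lesssim e^*_n$. Subtracting and dividing by $\mu_n(q_n)\ge(C\Lambda)^{-1}$ bounds the first term of~\eqref{eq:w2}. The second is then bounded by~\eqref{eq:w3}.
\end{proof}

The variance lost at step $n$ is
\[
\cE_n=\frac1N\sum_{i,j}G_{ij}|z_{ij}-D^i_n|^2 .
\]
Comparing $G$ with a coupling that leaves the common mass in place, we find
\begin{equation}\label{eq:pyth}
\cE_n+\frac1N\sum_i|D_n^i|^2=W_2^2(\mu_n,w_n\mu_n)\le d\,\|w_n-1\|_\infty\lesssim h .
\end{equation}

To separate transport from diffusion, we introduce auxiliary particles that receive the whole displacement at once. Write $\underline u=\tau\lfloor u/\tau\rfloor$ and, for $s\in[t_n,t_{n+1}]$, set
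\[
R^i_s=-\int_{t_n}^s\nabla U(X^i_{\underline u})\,du+\int_{t_n}^s\sqrt{2a_n(X^i_{\underline u})}\,dB^i_u,
\qquad Y^i_s=X^i_{t_n}+D^i_n+R^i_s .
\]
Then $Y^i_{t_{n+1}}=X^i_{t_{n+1}}$. Both $Y^i_s$ and $X^i_{\underline s}$ are within distance $\delta_n^i=|D_n^i|+\max_s|R_s^i|$ of $X^i_{t_n}$. By~\eqref{eq:pyth} and Doob's inequality, the average $\delta_n=\frac1N\sum_i\delta^i_n$ satisfies
\begin{equation}\label{eq:delta}
\E\delta_n\lesssim\sqrt h .
\end{equation}

\begin{lemma}\label{lem:step}
Let $(f_s)_{s\in[t_n,t_{n+1}]}$ be deterministic and of class $C^{1,2}$, and set
\[
M_n(f)=\frac1N\sum_i\int_{t_n}^{t_{n+1}}\sqrt{2a_n(X^i_{\underline s})}\,\nabla f_s(Y_s^i)\cdot dB^i_s .
\]
Then, almost surely,
\begin{multline*}
\Big|\mu_{n+1}(f_{t_{n+1}})-\mu_n(w_nf_{t_n})-M_n(f)-\frac1N\sum_i\int_{t_n}^{t_{n+1}}(\partial_s+L_n)f_s(Y_s^i)\,ds\Big|\\
\lesssim(\cE_n+h\delta_n)\sup_s\|f_s\|_{C^2}.
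\end{multline*}
\end{lemma}

\begin{proof}
We have $\mu_n(w_nf_{t_n})=\frac1N\sum_{i,j}G_{ij}f_{t_n}(X^i_{t_n}+z_{ij})$. Expand each term around $Y^i_{t_n}=X^i_{t_n}+D_n^i$. The first-order terms cancel, so this sum differs from $\frac1N\sum_if_{t_n}(Y^i_{t_n})$ by at most $\frac12\|\nabla^2f_{t_n}\|_\infty\cE_n$. Now apply It\^o's formula to $f_s(Y^i_s)$. The coefficients $a_n$ and $\nabla U$ appear evaluated at $X^i_{\underline s}$. Their Lipschitz constants are $\lesssim1$, so evaluating them at $Y_s^i$ instead creates an error $\lesssim h\delta^i_n\sup_s\|f_s\|_{C^2}$.
\end{proof}

\section{Mean-Field Limit without Step-Size Restriction}\label{sec:A}

\subsection{Motivations and Strategy}

By Lemma~\ref{lem:step}, the total bias of the projections is governed by $\sum_n\cE_n$. The bound~\eqref{eq:pyth} shows only that this sum is bounded. A bound on $\cE_n$ by a negative power of $N$ is not enough either, because there are $T/h$ terms. We need a bound that carries both a factor $h$ and a small factor.

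For small $h$, mass can be passed along chains of neighboring particles, and the quadratic cost of a chain is small when its links are short. The links are short on average if $\mu_n$ is close to a positive density. We turn this observation into an inequality through the dual problem.

\subsection{Main Result}

\begin{theorem}\label{thm:A}
There is a constant $C$, depending only on $d$, $m$, $U$ and $\Lambda$, such that for all $N,K,k\ge1$ and every initial state,
\[
\max_{0\le n\le K}\E\,e_n\le C\big(\E\,e_0+\sqrt h+\varepsilon_N\big).
\]
\end{theorem}

If the $X_0^i$ are independent with law $\rho_0$ and $\lambda_0=\bar\lambda(\beta_0)$, then $\E e_0\le C\varepsilon_N$. The proof relies on the following lemma, in which $\mu$ is arbitrary.

\begin{lemma}\label{lem:key}
Let $\rho$ be a probability density on $\T$ such that $\rho(|f-\rho(f)|)\le H\rho(|\nabla f|)$ for all $f\in C^1(\T)$. Let $\mu$ be a probability measure and let $w\ge\frac12$ be Lipschitz, with $\mu(w)=1$. Set $\omega=\|w-1\|_\infty+\Lip w$. Then
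\[
W_2^2(\mu,w\mu)\le8H^2\omega^2+(4H+2d)\,\omega\,W_1(\mu,\rho).
\]
\end{lemma}

\begin{proof}
Take $\phi$ and $\Phi$ from Proposition~\ref{prop:dual} with $\nu=w\mu$, and let $\chi=Q_{1/2}\phi\le\phi$. After adding a constant to $\phi$, we have $\rho(\chi)=0$. Then $\Lip\chi\le\sqrt d$ and $\|\chi\|_\infty\le d$.

The function $\chi(y)-|y|^2$ is a minimum of affine functions, hence concave. The function
\[
\chi(y)+|y|^2=\min_x\big\{\Phi(x)+\tfrac12|x-2y|^2\big\}
\]
is a partial minimum of a jointly convex function, hence convex. Therefore $\chi\in C^1$ and $\nabla\chi$ is $2$-Lipschitz. The semigroup property gives
\[
Q_1\phi(y)=Q_{1/2}\chi(y)\le\min_z\big\{\chi(y)+\nabla\chi(y)\cdot z+2|z|^2\big\}=\chi(y)-\tfrac18|\nabla\chi(y)|^2 .
\]
Since $\phi\ge\chi$ and $w\ge\frac12$, we deduce
\begin{equation}\label{eq:dualbound}
\tfrac12W_2^2(\mu,w\mu)\le\mu\big((w-1)\chi\big)-\tfrac1{16}\,\mu(|\nabla\chi|^2).
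\end{equation}
Write $W=W_1(\mu,\rho)$. The function $(w-1)\chi$ is $d\omega$-Lipschitz and $|\nabla\chi|$ is $2$-Lipschitz. We pass from $\mu$ to $\rho$, use the assumption on $\rho$, and return to $\mu$:
\[
\mu\big((w-1)\chi\big)\le\omega\rho(|\chi|)+d\omega W\le H\omega\,\rho(|\nabla\chi|)+d\omega W\le H\omega\,\mu(|\nabla\chi|)+(2H+d)\omega W .
\]
Insert this in~\eqref{eq:dualbound} and use $H\omega x-x^2/16\le4H^2\omega^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
In this proof, constants may depend on $\Lambda$ in any way. Since $q\le1$, we have $\max\rho_t/\min\rho_t\le e^{\Lambda\max U}$. By the $L^1$ Poincar\'e inequality on $\T$, every $\rho_t$ satisfies the assumption of Lemma~\ref{lem:key} with $H=C_de^{\Lambda\max U}$. Lemma~\ref{lem:weights} and~\eqref{eq:pyth} then give
\begin{equation}\label{eq:EA}
\cE_j\le Ch\,(h+e_j).
\end{equation}

Extend $\beta$ to $[0,T+1]$ by its final value. Let $P_{s,t}$ be associated with the deterministic coefficient $\bar a_s=a_{\beta(s),\bar\lambda(\beta(s))}$. Fix $n\ge1$ and $\sigma=\max\{\sqrt h,N^{-1/d}\}\le1$. Let $f$ range over a countable, uniformly dense set of $1$-Lipschitz functions with zero mean, and put $f_s=P_{s,t_n+\sigma^2}f$.

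For $j<n$ and $s\in[t_j,t_{j+1}]$ we have $t_n+\sigma^2-s\ge t_n-t_j$. So~\eqref{eq:P1} gives $\|f_{t_n}-f\|_\infty\le C\sigma$ and
\[
\|f_s\|_{C^1}\le C,\qquad\|f_s\|_{C^2}\le C(t_n-t_j)^{-1/2},\qquad\|f_s-f_{t_j}\|_\infty\le C\sqrt h .
\]
Moreover $(\partial_s+L_j)f_s=(a_j-\bar a_s)\Delta f_s$, with $\|a_j-\bar a_s\|_\infty\le C(h+e_j)$. Lemma~\ref{lem:weights} gives $\|w_j-1-b_jS_{\beta_j}\|_\infty\le Ch(h+e_j)$. Hence Lemma~\ref{lem:step} and~\eqref{eq:EA} imply
\begin{equation}\label{eq:A1}
\big|\mu_{j+1}(f_{t_{j+1}})-\mu_j(f_{t_j})-b_j\mu_j(S_{\beta_j}f_{t_j})-M_j(f)\big|\le\frac{Ch\,(h+e_j+\delta_j)}{\sqrt{t_n-t_j}},
\end{equation}
where $M_j(f)$ is built from the family $(f_s)$. For the exact curve, \eqref{eq:inv} gives $\frac d{ds}\rho_s(f_s)=\beta'(s)\rho_s(S_{\beta(s)}f_s)$ for almost every $s$. Therefore
\begin{equation}\label{eq:A2}
\big|\rho_{t_{j+1}}(f_{t_{j+1}})-\rho_{t_j}(f_{t_j})-b_j\rho_{t_j}(S_{\beta_j}f_{t_j})\big|\le Ch^{3/2}.
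\end{equation}
We also have $b_j|(\mu_j-\rho_{t_j})(S_{\beta_j}f_{t_j})|\le Che_j$. Combine this with~\eqref{eq:A1} and~\eqref{eq:A2}, sum over $j<n$, and take the supremum over $f$. With $M(f)=\sum_{j<n}M_j(f)$, we obtain
\begin{equation}\label{eq:A3}
W_1(\mu_n,\rho_{t_n})\le C(e_0+\sigma)+\sup_f|M(f)|+Ch\sum_{j<n}\frac{e_j+\delta_j}{\sqrt{t_n-t_j}} .
\end{equation}

To bound the martingale term, let $(\varphi_\iota)$ be an orthonormal basis of the zero-mean functions of $H^1$, with the norm $\|\nabla\cdot\|_{L^2}$. Our test functions lie in the unit ball of this space. Applying~\eqref{eq:P2} to each partial derivative gives
\[
\sum_\iota|\nabla P_{s,t}\varphi_\iota(x)|^2\le C(t-s)^{-d/2}.
\]
Thus $M$ is a stochastic integral with values in the dual space. Since the $B^i$ are independent and $\sigma\ge N^{-1/d}$,
\[
\E\sup_f|M(f)|^2\le\sum_\iota\E M(\varphi_\iota)^2\le\frac CN\int_0^{t_n}(t_n+\sigma^2-s)^{-d/2}ds\le C\varepsilon_N^2 .
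\]

Finally, \eqref{eq:w2} and the bound on $\bar\lambda''$ give $|\lambda_n-\bar\lambda(\beta_n)|\le e_0+Ch\sum_{j<n}(h+e_j)$. Adding this to~\eqref{eq:A3} and using~\eqref{eq:delta}, we get
\[
\E e_n\le C\big(\E e_0+\sqrt h+\varepsilon_N\big)+Ch\sum_{j<n}\frac{\E e_j}{\sqrt{t_n-t_j}} .
\]
Multiply by $e^{-\gamma t_n}$, and note that $h\sum_{i\ge1}(ih)^{-1/2}e^{-\gamma ih}\le\sqrt{\pi/\gamma}$. For $\gamma$ large, independently of $h$ and $N$, the last term is then at most $\frac12\max_je^{-\gamma t_j}\E e_j$. Taking the maximum over $n$ concludes the proof.
\end{proof}

\begin{remark}
For $d\ge3$, the rate in $N$ cannot be improved by any method using $N$ points. Indeed, $N$ balls of radius $c_d(N\|\rho_t\|_\infty)^{-1/d}$ carry at most half of the mass of $\rho_t$. Every probability measure supported on their centers is thus at $W_1$-distance at least half this radius from $\rho_t$.
\end{remark}

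\section{Polynomial Cost at Low Temperature}\label{sec:B}

\subsection{Motivations and Strategy}

The constant $H$ used above is exponentially large in $\beta$. The control itself can be just as large, a phenomenon also discussed in~\cite{CWDS}. For example, take $\kappa=0$ and a smooth domain $O$ with $0<\min_{\overline O}U<\min_{\partial O}U$. Any solution of the continuity equation satisfies $|\frac d{dt}\rho_t(O)|\le\|v_t\|_\infty\int_{\partial O}\rho_t$. At low temperature $\rho_t(U)$ is small, so the left side is at least $c\beta'(t)\rho_t(O)$. Hence $\|v_t\|_\infty\ge c\beta'(t)e^{c\beta(t)}$.

To obtain polynomial bounds, we estimate $\cE_n$ without any functional inequality for $\rho_t$. We also avoid Gronwall's lemma. By~\eqref{eq:inv}, the random curve $(r_n)$ selected by the algorithm, once interpolated, solves a linear equation exactly, even if the $\lambda_n$ are wrong. We compare $\mu_n$ with $r_n$ through this equation. Since $\mu_n$ has mass one, the comparison then shows that $\lambda_n$ is nearly right.

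\subsection{Main Result}

\begin{theorem}\label{thm:B}
For all $N,K,k\ge1$ and every initial state,
\begin{equation}\label{eq:B1}
\E\max_{n\le K}e_n^*\ \lesssim\ \E e_0+\sqrt h+\frac1{\sqrt N}+\E\sum_{n<K}\cE_n ,
\end{equation}
and
\begin{equation}\label{eq:B2}
\E\max_{n\le K}e_n^*\ \lesssim\ \sqrt{\E e_0}+\sqrt h+\frac{\sqrt{\varepsilon_N}}{h\,\tau^{1/4}} .
\end{equation}
\end{theorem}

The implicit constants are of the form $C\Lambda^p$, with $p$ independent of $U$. The sum in~\eqref{eq:B1} can be computed while the algorithm runs. The proof uses three lemmas. The first holds for any target weights.

\begin{lemma}\label{lem:split}
For every smooth probability density $\nu$ on $\T$,
\[
\cE_n\le C_d\sqrt{\big(1+\|\nabla\nu\|_{L^1}\big)\,W_1(\mu_n,\nu)} .
\]
\end{lemma}

\begin{proof}
Take $\phi$ and $\Phi$ from Proposition~\ref{prop:dual} for the pair $(\mu_n,w_n\mu_n)$. If $G_{ij}>0$, the convex set $\partial\Phi(X^i_{t_n})$ contains $X^i_{t_n}+z_{ij}$. It therefore contains $X^i_{t_n}+D^i_n$ as well. Since $|z_{ij}-D_n^i|\le\sqrt d$, we get $\cE_n\le\sqrt d\,\mu_n(\diam\partial\Phi)$.

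For $y,y'\in\partial\Phi(x)$, convexity gives
\[
\phi^\sigma(x)-\phi(x)+\frac{d\sigma^2}2=\E\Phi(x+\sigma\xi)-\Phi(x)\ge\sigma\,\E\max\{y\cdot\xi,\,y'\cdot\xi\}=\frac{\sigma|y-y'|}{\sqrt{2\pi}} .
\]
Next, $\partial_\sigma\phi^\sigma=\sigma\Delta\phi^\sigma$ and $\Lip\phi^\sigma\le\sqrt d$. An integration by parts yields $\nu(\phi^\sigma-\phi)\le\frac12\sigma^2\sqrt d\,\|\nabla\nu\|_{L^1}$. Since $\Lip(\phi^\sigma-\phi)\le2\sqrt d$, we conclude that
\[
\mu_n(\diam\partial\Phi)\le C_d\Big(\sigma\big(1+\|\nabla\nu\|_{L^1}\big)+\frac{W_1(\mu_n,\nu)}\sigma\Big).
\]
It remains to optimize in $\sigma$.
\end{proof}

The second lemma bounds the factor by which the successive reweightings can amplify an error.

\begin{lemma}\label{lem:amp}
We have $\exp\big(\int_1^\Lambda\max_{\T}S_\beta\,d\beta\big)\lesssim1$.
\end{lemma}

\begin{proof}
Let $\kappa=0$ and $Z_\beta=\int e^{-\beta U}\le1$. Then $\max S_\beta=\pi_\beta(U)=-\partial_\beta\ln Z_\beta$. Since $U\le C\operatorname{dist}(\cdot,x_*)^2$ for a minimizer $x_*$, we have $Z_\Lambda\ge c\Lambda^{-d/2}$, and the claim follows.

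Let $\kappa=1$. We show that $S_\beta\le C_m/\beta$. Write $u=\bar\lambda-\beta U$, and let $\langle u\rangle$ be the mean of $u$ for the weight $\psi'(u)\,dx$. By~\eqref{eq:S},
\begin{equation}\label{eq:Su}
\beta S_\beta=q(u)\,\big(u-\langle u\rangle\big).
\end{equation}
For a real number $u\ge0$ we have $y=y(u)\ge1$ and $(m-1)u=\ln y+m(y-1)$. Hence
\begin{equation}\label{eq:uy}
m(y-1)\le(m-1)u\le(m+1)(y-1).
\end{equation}
The upper bound shows that $uq(u)\le\frac{m+1}{m(m-1)}$ for all real $u$. Now set $A=\frac{m+1}{m-1}+\ln m$. We claim that
\begin{equation}\label{eq:pointwise}
(m-1)(u+A)\,\psi'(u)\ge\psi(u)-1\qquad\text{for all }u\in\R .
\end{equation}
If $u\ge0$, the lower bound in~\eqref{eq:uy} gives $(m-1)(u+A)q(u)\ge1$, which suffices. If $-A\le u\le0$, the left side is nonnegative and the right side is nonpositive. If $u<-A$, we use $\psi'(u)\le\psi(u)\le e^{u+m/(m-1)}\le e^{u+A}/m$. As $xe^{-x}\le1$, the left side is at least $-\frac{m-1}m$, while the right side is at most $\frac1m-1$.

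Apply~\eqref{eq:pointwise} to $u=\bar\lambda-\beta U$ and integrate over $\T$. The right side has integral zero, so $\langle u\rangle\ge-A$. By~\eqref{eq:Su}, $\beta S_\beta\le\frac{m+1}{m(m-1)}+A$.
\end{proof}

For the third lemma, fix a realization of the algorithm. Interpolate $(\beta_n,\lambda_n)$ linearly in time to get a path $(\hat\beta_s,\hat\lambda_s)$ in $\mathcal D$, with associated $\hat r_s$, $\hat q_s$ and $\hat L_s$. On $(t_j,t_{j+1})$, set
\[
g_s=\partial_s\ln\hat r_s=\frac{b_j}h\,\hat q_s\,(\theta_j-U).
\]
For a smooth $f$, solve backward, interval by interval,
\begin{equation}\label{eq:FK}
\partial_sf_s+\hat L_sf_s+g_sf_s=0\quad\text{on }[0,t_n],\qquad f_{t_n}=f .
\end{equation}
By~\eqref{eq:inv}, the quantity $\hat r_s(f_s)$ does not depend on $s$.

\begin{lemma}\label{lem:FK}
There is a deterministic $\eta_0\in(0,1]$, with $1/\eta_0\lesssim1$, such that
\[
h+\max_{j<n}e_j^*\le\eta_0\quad\Longrightarrow\quad\sup_{s\le t_n}\|f_s\|_{H^\ell}\lesssim\|f\|_{H^\ell}.
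\]
\end{lemma}

\begin{proof}
By~\eqref{eq:w2}, we have $\|\hat q_s(\theta_j-U)-S_{\hat\beta_s}\|_\infty\lesssim h+e_j^*$ on $[t_j,t_{j+1}]$. Choose $\eta_0$ so that this norm is at most $1/\Lambda$. Since $\max S_\beta\ge0$, a change of variables gives
\[
\int_s^{t_n}\max g_u\,du\le1+\int_1^\Lambda\max S_\beta\,d\beta .
\]
The maximum principle and Lemma~\ref{lem:amp} now give $\|f_s\|_\infty\lesssim\|f\|_\infty$.

The coefficients of~\eqref{eq:FK} have $C^\ell$ norms $\lesssim1$, and the diffusion coefficient is at least $1/\Lambda$. Apply $\partial^\gamma$ to the equation, multiply by $\partial^\gamma f_s$, integrate by parts once in the top-order term, and sum over $|\gamma|\le\ell$. This yields
\[
-\frac d{ds}\|f_s\|^2_{H^\ell}\le-\frac c\Lambda\|f_s\|_{H^{\ell+1}}^2+C\Lambda^p\|f_s\|_{H^{\ell+1}}\|f_s\|_{H^\ell}.
\]
Using $\|f_s\|_{H^\ell}\le C\|f_s\|_{H^{\ell+1}}^{\ell/(\ell+1)}\|f_s\|_{L^2}^{1/(\ell+1)}$ and Young's inequality, we obtain, with larger $C$ and $p$,
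\[
-\frac d{ds}\|f_s\|^2_{H^\ell}\le-\frac c{2\Lambda}\|f_s\|_{H^\ell}^2+C\Lambda^p\|f_s\|_{L^2}^2 .
\]
Integrating backward from $t_n$ gives $\|f_s\|_{H^\ell}\lesssim\|f\|_{H^\ell}+\sup_u\|f_u\|_\infty\lesssim\|f\|_{H^\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
\emph{Step 1: the accumulated defect.} Apply Lemma~\ref{lem:step} to functions $F$ that do not depend on time. Since $H^{\ell-2}\subset C^1$, the sum $\overline M_n=\sum_{j<n}M_j$ is then a martingale with values in $H^{2-\ell}$. The It\^o isometry and Doob's inequality give $\E\max_n\|\overline M_n\|^2_{H^{2-\ell}}\le CT/N$. Moreover $\Lip(L_jF)\lesssim\|F\|_{C^3}$, so
\begin{equation}\label{eq:local}
\big|\mu_{j+1}(F)-\mu_j(w_jF+hL_jF)-M_j(F)\big|\lesssim(\cE_j+h\delta_j)\|F\|_{H^\ell}.
\end{equation}
By density, this holds almost surely for all $F\in H^\ell$ simultaneously. It may therefore be applied to random functions that depend on the future. Set
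\[
\mathcal Z=e_0^*+h+\max_{n\le K}\|\overline M_n\|_{H^{2-\ell}}+\sum_{j<K}(\cE_j+h\delta_j).
\]
In view of~\eqref{eq:delta}, the bound~\eqref{eq:B1} will follow from the pathwise inequality
\begin{equation}\label{eq:path}
\max_{n\le K}e_n^*\lesssim\mathcal Z .
\end{equation}

\emph{Step 2: comparison with the random curve.} Let $n\ge1$ and assume that $h+e^*_j\le\eta_0$ for all $j<n$. Let $f$ be smooth with $\|f\|_{H^\ell}\le1$, and let $f_s$ solve~\eqref{eq:FK}. By Lemma~\ref{lem:FK}, $\|f_s\|_{H^\ell}\lesssim1$. The equation then gives $\|\partial_sf_s\|_{H^{\ell-2}}\lesssim1$, and thus $\|\partial_sf_s\|_{C^2}\lesssim1$. On $(t_j,t_{j+1})$ the coefficients of~\eqref{eq:FK} vary by an amount $\lesssim h$. Integrating the equation over this interval and using~\eqref{eq:w1}, we obtain
\[
\|f_{t_j}-w_jf_{t_{j+1}}-hL_jf_{t_{j+1}}\|_\infty\lesssim h^2 .
\]
Together with~\eqref{eq:local}, this gives
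\[
|\mu_{j+1}(f_{t_{j+1}})-\mu_j(f_{t_j})-M_j(f_{t_{j+1}})|\lesssim\cE_j+h\delta_j+h^2 .
\]
We sum the noise terms by parts:
\[
\Big|\sum_{j<n}M_j(f_{t_{j+1}})\Big|=\Big|\overline M_n(f)-\sum_{j<n}\overline M_j(f_{t_{j+1}}-f_{t_j})\Big|\lesssim\max_j\|\overline M_j\|_{H^{2-\ell}} .
\]
Hence $|\mu_n(f)-\mu_0(f_0)|\lesssim\mathcal Z$, while $r_n(f)=r_0(f_0)$. Since $q\le1$ and $e_0^*\le1$, we have $\|r_0-\rho_0\|_{L^1}\le\exp(e_0^*)-1\le2e_0^*$. So $\|\mu_0-r_0\|_{H^{-\ell}}\le Ce_0^*$, and therefore
\begin{equation}\label{eq:mur}
\|\mu_n-r_n\|_{H^{-\ell}}\le A_1\mathcal Z
\end{equation}
for a deterministic constant $A_1$ with $1\le A_1\lesssim1$.

\emph{Step 3: recovering the normalization.} Assume in addition that $A_1\mathcal Z\le\frac12$. Testing~\eqref{eq:mur} against the constant $1$ gives $|\int r_n-1|\le A_1\mathcal Z$. By~\eqref{eq:coef}, $\partial_\lambda\ln\int r_{\beta,\lambda}\ge(C\Lambda)^{-1}$ on $\mathcal D$, so $|\lambda_n-\bar\lambda(\beta_n)|\lesssim\mathcal Z$. The function $r_n-\rho_{t_n}$ has constant sign, so its $L^1$ norm equals $|\int r_n-1|$. We conclude that $e_n^*\le A_2\mathcal Z$, where $A_1\le A_2\lesssim1$ and $A_2$ does not depend on $n$.

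Suppose that $\mathcal Z\le\eta_0/(2A_2)$. Then $A_1\mathcal Z\le\frac12$, and $e_j^*\le A_2\mathcal Z$ implies $h+e_j^*\le\eta_0$. Starting from $e_0^*\le\mathcal Z$, induction gives $e^*_n\le A_2\mathcal Z$ for all $n$. If instead $\mathcal Z>\eta_0/(2A_2)$, then $e_n^*\le C\Lambda\lesssim\mathcal Z$. This proves~\eqref{eq:path}, and hence~\eqref{eq:B1}.

\emph{Step 4: the lost variance.} Let $n\ge1$, and condition on the past up to time $t_n-\tau$. The points $X^i_{t_n}$ are then independent periodized Gaussian vectors, with scalar covariances at least $2\tau/\Lambda$. The average $\nu$ of their conditional laws satisfies $\|\nabla\nu\|_{L^1}\le\sqrt{d\Lambda/(2\tau)}$. Lemmas~\ref{lem:split} and~\ref{lem:emp} and Jensen's inequality give
\[
\E\,\cE_n\lesssim\tau^{-1/4}\sqrt{\varepsilon_N}.
\]
For $n=0$ we take $\nu=\rho_0$. Since $\|\nabla\rho_0\|_{L^1}\le C\Lambda$, we get $\E\,\cE_0\lesssim\sqrt{\E e_0}$. Insert these bounds in~\eqref{eq:B1}. Using $K\le\Lambda/h$, $e_0\le C\Lambda$ and $N^{-1}\le C\varepsilon_N$, we obtain~\eqref{eq:B2}.
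\end{proof}

\subsection{Application to Global Optimization}

Suppose that $\beta(0)=1$. An initial state with $\E e_0\le C\varepsilon_N$ can be produced with an expected number $O(N)$ of evaluations of $U$. First solve $\int r_{1,\lambda_0}=1$ with the integral replaced by the average over a regular grid of $\lceil N^{1/d}\rceil^d$ points. This gives $|\lambda_0-\bar\lambda(1)|\le CN^{-1/d}$. Then draw the particles independently from the normalized density $r_{1,\lambda_0}$, by rejection from the uniform law. The ratio of the extreme values of this density is at most $e^{\max U}$.

\begin{corollary}\label{cor:cost}
Let $\beta(0)=1$, $T\ge1/\Lambda$ and $k=1$, and initialize as above. There are $p=p(d,m)$ and $C=C(d,m,\|U\|_{C^{\ell+1}})$ with the following property. For every $\eta\in(0,1)$ there is a number of steps $K\le C(\Lambda/\eta)^p$ such that, for all $N\ge C(\Lambda/\eta)^p$,
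\[
\E\max_{n\le K}W_1(\mu_n,\rho_{t_n})\le\eta,
\]
and, for every $n\le K$,
\[
\E\Big[\frac1N\sum_{i=1}^NU(X^i_{t_n})\Big]-\min U\le C\eta+
\begin{cases}C\,\ln(1+\beta_n)/\beta_n,&\kappa=0,\\[2pt] C\,\beta_n^{-2/(2+d(m-1))},&\kappa=1.\end{cases}
\]
In particular, with $T=1$ and a linear schedule, the expected mean value of $U$ over the swarm is brought within $\eta$ of $\min U$ with a number of particles and of steps polynomial in $1/\eta$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:emp} and Jensen's inequality, the first claim holds once $\E\max_ne_n^*\le c\eta^\ell$. In~\eqref{eq:B2}, first choose $K$ so that the term containing $\sqrt h$ is at most $c\eta^\ell/2$. Then choose $N$ so that the other terms add up to at most $c\eta^\ell/2$. Both choices are polynomial in $\Lambda/\eta$, because $1/(\Lambda K)\le h\le\Lambda/K$ and $\varepsilon_N\le CN^{-1/(d+2)}$.

Since $U$ is Lipschitz, it remains to bound $\pi_\beta(U)$. Let $\varphi(r)=r\ln r+\kappa r^m/(m-1)$. This function is convex and $\beta U+\varphi'(\pi_\beta)$ is constant. So $\pi_\beta$ minimizes $\rho\mapsto\rho(U)+\beta^{-1}\int\varphi(\rho)$ among probability densities. Jensen's inequality gives $\int\varphi(\pi_\beta)\ge\varphi(1)\ge0$. Comparing with the uniform density on a cube of side $s\le1$ centered at a minimizer, we obtain
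\[
\pi_\beta(U)\le Cs^2+\frac1\beta\Big(d\ln\frac1s+\frac{\kappa\,s^{-d(m-1)}}{m-1}\Big).
\]
Take $s=\beta^{-1/2}$ if $\kappa=0$, and $s=\beta^{-1/(2+d(m-1))}$ if $\kappa=1$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Aubert} L. Aubert. Controlled swarm gradient dynamics. arXiv:2603.12039, 2026.

\bibitem{BGL} S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 2001.

\bibitem{BL} S. G. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31, 2021.

\bibitem{BMV} J. Bolte, L. Miclo and S. Villeneuve. Swarm gradient dynamics for global optimization: the mean-field limit case. \emph{Math. Program.} 205, 2024. arXiv:2204.01306.

\bibitem{CDM} G. Carlier, A. Delalande and Q. M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088, 2024.

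\bibitem{CWDS} J. Chemseddine, C. Wald, R. Duong and G. Steidl. Neural sampling from Boltzmann densities: Fisher--Rao curves in the Wasserstein geometry. \emph{ICLR}, 2025.

\bibitem{CTDD} A. Corenflos, J. Thornton, G. Deligiannidis and A. Doucet. Differentiable particle filtering via entropy-regularized optimal transport. \emph{ICML}, 2021. arXiv:2102.07850.

\bibitem{DelMoral} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{HIS} R. Han, G. Iyer and D. Slep\v{c}ev. Polynomial complexity sampling from multimodal distributions using sequential Monte Carlo. arXiv:2508.02763, 2025.

\bibitem{HKS} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83, 1989.

\bibitem{HM} Y.-J. Huang and Z. Malik. Mean-field Langevin diffusions with density-dependent temperature. arXiv:2507.20958, 2025.

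\bibitem{JBHM} F. J. N. Jorgensen, R. Baptista, F. Hoffmann and Y. Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346, 2026.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasilinear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.

\bibitem{LN} W. Li and R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. arXiv:2004.05299, 2020.

\bibitem{Liu} Y. Liu. The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.} 25, 2020.

\bibitem{MRSS} V. Molin, A. Ringh, M. Schauer and A. Sharma. Controlled stochastic processes for simulated annealing. arXiv:2504.08506, 2025.

\bibitem{MTWB} A. Myers, A. H. Thi\'ery, K. Wang and T. Bui-Thanh. Sequential ensemble transform for Bayesian inverse problems. arXiv:1909.09591, 2019.

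\bibitem{Reich} S. Reich. A nonparametric ensemble transform method for Bayesian inference. \emph{SIAM J. Sci. Comput.} 35, 2013.

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{ZTM} C. Zhang, A. Taghvaei and P. G. Mehta. A controlled particle filter for global optimization. arXiv:1701.02413, 2017.

\end{thebibliography}

\end{document}
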